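# WHEN LOGARITHMIC COARSENING SUFFICES: A SPECTRAL CHARACTERIZATION AND THE EXACT MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging a history over geometrically growing bands uses no information about the process or the task, yet it is often hard to beat. We determine when such grids are sufficient and prove that they are minimax optimal. For stationary processes with a red spectrum, a class that includes seasonal and long-memory models, fine geometric grids become lossless uniformly over all linear forecasting tasks if and only if the log–log spectrum has vanishing mean oscillation. The equivalence is quantitative in both directions. For reversible processes the loss is explicit. The dyadic grid on the infinite past raises mean squared error by less than $0.6\%$ whenever the covariance is summable. One fixed partition of 512 lags into 16 bands raises it by less than $2\%$, whatever the memory and the horizon. As $H/K$ and $K/\log(H/K)$ grow, the minimax relative loss of $K$ bands on $H$ lags is asymptotic to $\log^2(H/K)/(96K^2)$, and every partition that attains it is asymptotically logarithmic.

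## 1 INTRODUCTION

A forecaster who can keep only $K$ band averages of $H$ past observations must choose the bands. They can be fitted to the covariance and the task, or fixed in advance, most commonly on a logarithmic grid. The value of fitting depends on how much the fixed grid loses.

Anonymous (2027) studies this choice and finds that fitted partitions do not dominate a logarithmic grid under a Transformer reader. The high-resolution theory of that paper makes the logarithmic grid optimal only if the task roughness decays as $A(x)\propto x^{-3}$, and this fails on all twelve of its estimated tasks. It leaves two questions open: why the grid is strong at finite budgets, and when estimating an allocation is worthwhile. The closest earlier argument for geometric bands treats one-step prediction of fractional noise, to first order in the memory parameter and under a proxy criterion (Shankar & Howard, 2013; see Appendix B).

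We measure the compression risk as a fraction of the error that remains with the full history, and we require a guarantee for all tasks at once. This yields three contributions:

1. *Characterization.* The loss of geometric grids with ratio about $1+\varepsilon$ and the oscillation of the log spectrum at relative bandwidth $\varepsilon$ bound each other (Theorem 1).
2. *Finite budgets.* For reversible processes, the loss has an explicit bound that depends only on the band ratios (Theorem 2).
3. *Optimality.* We find the minimax loss over all contiguous partitions, with its sharp constant, and show that only logarithmic spacing attains it (Theorem 3). The $x^{-3}$ law reappears as a property of the least favorable distribution over tasks.

All results concern the exact risk under correlated covariances.

## 2 Problem formulation: relative risk and graded partitions

Let $(X_j)_{j\in\mathbb Z}$ be real, centered and second-order stationary, indexed by lag. The *window* $\{1,\dots,H\}$ holds the history $q=(X_1,\dots,X_H)$, with covariance $\Sigma$. The sites $j\le0$ are the future. A *task* is any $y$ in the closed linear span of the future. Let $\hat y=c^\top q$ be its best linear predictor and $V=\operatorname{Var}(y-\hat y)$.

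A partition $\mathcal P$ has boundaries $0=h_0<\dots<h_K=H$ and bands $I_k=\{h_{k-1}+1,\dots,h_k\}$ of width $w_k$. The best linear predictor from the band means has error $V+J$, where

$$J=\min\{(c-g)^\top\Sigma(c-g):\ g\text{ constant on each band}\}.$$

This is the exact risk $J(\mathcal P;\Sigma,cc^\top)$ of Anonymous (2027). Define the *relative risk*

$$\Gamma(\mathcal P;X)=\sup_{y\neq0}J/V .$$

Summing over coordinates extends $J\le\Gamma V$ to vector targets with any horizon and any quadratic loss. For Gaussian processes, $V$ and $V+J$ are also the errors of the best nonlinear readers.

Call $\mathcal P$ **$\varepsilon$-graded** if every band with $w_k\ge2$ satisfies

$$w_k^2\le\varepsilon^2h_{k-1}h_k .$$

Boundary ratios $h_k/h_{k-1}\le r$ correspond to $\varepsilon^2=(r-1)^2/r$. Call $\mathcal P$ **$(\varepsilon,\varepsilon')$-graded** if, in addition, its mirror image under $j\mapsto H+1-j$ is $\varepsilon'$-graded. The second condition resolves the oldest lags, which stand in for the unobserved past. For $\varepsilon\le1$, there are $(\varepsilon,\varepsilon)$-graded partitions with $O(\varepsilon^{-1}\log(2+\varepsilon H))$ bands (Appendix A.4).

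We use two classes of processes. A spectral density $f$ is **red** with constant $\kappa$ if

$$\kappa^{-1}\le f(\omega)/f(\omega')\le\kappa(\omega'/\omega)^2\qquad(0<\omega\le\omega'\le\pi).\tag{1}$$

This includes every density bounded away from $0$ and $\infty$, hence all stationary invertible seasonal ARMA models. It also includes their fractional integrals of order $0<d<1/2$.

A process is **reversible** if $\operatorname{Cov}(X_0,X_t)=\int_{[0,1)}\phi^{|t|}\,d\nu(\phi)$ for a finite nonzero measure $\nu$. Examples are centered observables of ergodic reversible continuous-time Markov processes, aggregates of AR(1) series with nonnegative coefficients (Granger, 1980), and long-memory fractional noise, each with or without added white noise.

## 3 Logarithmic spacing at finite budget and high resolution

The first question is which processes can be coarsened geometrically. Define the worst relative loss at grading $\varepsilon$ by

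$$\gamma_f(\varepsilon)^2=\sup\{\Gamma(\mathcal P;X):\ H<\infty,\ \mathcal P\text{ is }(\varepsilon,\varepsilon)\text{-graded}\}.$$

Define the spectral oscillation at relative bandwidth $\varepsilon$ by

$$\Omega_f(\varepsilon)=\sup_I\frac1{|I|}\int_I\big|\log f-(\log f)_I\big| ,$$

where $(\log f)_I$ is the mean over $I$, and $I=[\omega_1,\omega_2]\subset(0,\pi]$ ranges over intervals with $\omega_2\le(1+\varepsilon)\omega_1$. For a nondecreasing function $g\ge0$, put

$$\bar g(t)=\min\{1,\,g(t)+t\},\qquad g^\sharp(t)=\sum_{k\ge0}2^{-k}\,\bar g(2^kt).$$

**Theorem 1 (Spectral characterization).** *If $f$ is red, there is a constant $C$, depending only on $\kappa$, such that for all $0<\varepsilon\le1$,*

$$\gamma_f(\varepsilon)\le C\,\Omega_f^\sharp(\varepsilon)\qquad\text{and}\qquad\Omega_f(\varepsilon)\le C\,\gamma_f^\sharp(\varepsilon).$$

*If $f$ is also bounded, then $\Gamma(\mathcal P;X)^{1/2}\le C\,\Omega_f^\sharp(\varepsilon)$ for every $\varepsilon$-graded partition of the infinite past.*

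**Corollary 1 (When geometric grids suffice).** *Let $f$ be red.*

*(i) As $\varepsilon\to0$, $\gamma_f(\varepsilon)\to0$ if and only if $\Omega_f(\varepsilon)\to0$. The latter says that $\xi\mapsto\log f(e^\xi)$ has vanishing mean oscillation.*

*(ii) Let $0<a<1$ and $Q\ge1$. If one of $\gamma_f(\varepsilon)$, $\Omega_f(\varepsilon)$ is at most $(Q\varepsilon)^a$ on $(0,1]$, the other is at most $C_{a,\kappa}(Q\varepsilon)^a$ there.*

*(iii) For each $\eta>0$ there are $A,\eta'>0$, depending only on $\eta$ and $\kappa$, such that $\Omega_f(1/Q)\ge\eta$ implies $\gamma_f(A/Q)\ge\eta'$ for all sufficiently large $Q$.*

Thus a log–log spectrum that is smooth at scale $1/Q$ is served, for all tasks at once, by $O(Q\log H)$ bands. A resonance of relative width $1/Q$ rules out a uniform guarantee for much coarser gradings.

For reversible processes the loss can be bounded explicitly. Let

$$\Phi(\varepsilon)=\frac{\varepsilon^2}{96}+\frac{\varepsilon^4}{384}+\frac{\varepsilon^6}{1152}.$$

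**Theorem 2 (Finite-budget guarantee).** *Let $X$ be reversible. If $H<\infty$ and $\mathcal P$ is $(\varepsilon,\varepsilon')$-graded, then*

$$\Gamma(\mathcal P;X)\le\Phi(\varepsilon)+\Phi(\varepsilon').$$

*If the covariance is summable and $\mathcal P$ is an $\varepsilon$-graded partition of the infinite past, then $\Gamma(\mathcal P;X)\le\Phi(\varepsilon)$.*

The dyadic grid $1,2,4,8,\dots$ has $\varepsilon^2=1/2$ and $\Phi<0.006$. At the main budget of Anonymous (2027), $H=512$ and $K=16$, take the boundaries

$$1,\,2,\,4,\,9,\,21,\,49,\,112,\,256,\,400,\,463,\,491,\,503,\,508,\,510,\,511,\,512 .$$

Their ratios from either end are at most $7/3$, so $\varepsilon^2=16/21$ and $\Gamma\le2\Phi<0.02$. On a reversible process, neither a fitted partition nor the full history improves on these sixteen numbers by $2\%$ in any linear task.

The last question is whether another fixed partition does better. Write $\Gamma(\mathcal P)=\sup_X\Gamma(\mathcal P;X)$, the supremum being over reversible processes.

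**Theorem 3 (Minimax risk and uniqueness).** *Let $H/K\to\infty$ and $K/\log(H/K)\to\infty$. Then*

$$\min_{\mathcal P\text{ with }K\text{ bands}}\Gamma(\mathcal P)=(1+o(1))\,\frac{\log^2(H/K)}{96\,K^2}.$$

*Every sequence of partitions attaining this asymptotic value satisfies*

$$\#\{k:\ h_k\le K(H/K)^\sigma\}=\sigma K+o(K)\qquad\text{uniformly in }\sigma\in[0,1].$$

The lower bound explains why the $x^{-3}$ condition need not be visible in any one task. The hardest processes approach a random walk observed in noise, whose best predictor is exponential smoothing at some rate $\lambda$ (Muth, 1960). Its squared slope, divided by $V$, is about $A_\lambda(x)=\frac12\lambda^3e^{-2\lambda x}$, which is far from a power law. But a fixed partition must serve every $\lambda$, and

$$\int_0^\infty A_\lambda(x)\,\frac{d\lambda}\lambda=\frac1{8x^3}.$$

## 4 Discussion

Theorem 1 gives a necessary condition for estimation to pay off. A fitted allocation can gain materially over a graded one only if the spectrum varies materially within the grid's relative bandwidth.

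Such gains do occur. Take the seasonal model $X_j=\phi X_{j+p}+\text{noise}$, with $0<\phi<1$, $H=2p-1$ and $y=X_0$. Three bands that isolate lag $p$ give $J=0$. If lag $p$ lies in a band of width $w$, then $\Sigma\succeq(1-\phi)\operatorname{Var}(X_0)I$ gives $J/V\ge\phi^2(1-1/w)/(1+\phi)$. This agrees qualitatively with Anonymous (2027), where the clear gain from fitting appears on the strongly periodic Electricity data. We ran no experiments and do not claim to explain the individual numbers in that paper.

The results concern scalar processes and population risks, so they do not cover the cost of training a reader. The constant in Theorem 1 is not explicit, and spectra violating (1) are not characterized. At finite $H$, the guarantees require some resolution at the oldest lags, which the usual truncated logarithmic grid lacks. In Theorem 3 this takes only $o(K)$ bands.

## 5 Conclusion

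For red spectra, geometric grids become sufficient for all linear tasks exactly when the log–log spectrum has vanishing mean oscillation. For reversible processes they lose little at practical budgets, and logarithmic spacing is the unique asymptotically minimax allocation.

## A PROOFS

Throughout, $\|\cdot\|$ is the $\ell^2$ norm, $\|\cdot\|_A$ is its restriction to a set $A$, and $(\nabla u)_j=u_j-u_{j-1}$. We write $s=2-2\cos\omega$ and $W=1/f$, normalized so that unit white noise has $f=1$. A function on the circle also denotes its Fourier multiplier on sequences. A sequence is *balanced* if it sums to zero on every band.

### A.1 THE PRECISION FORM

Suppose that $f$ is bounded below, as it is in both classes. When $H=\infty$, suppose also that $f$ is bounded above. By the spectral representation, $\xi\mapsto u=(\operatorname{Cov}(X_j,\xi))_j$ is an isometry from the closed span of $X$ onto the space of sequences with $\mathcal E(u):=\mathcal E(u,u)<\infty$, where

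$$\mathcal E(u,v)=\frac1{2\pi}\int_{-\pi}^\pi W\,\hat u\,\overline{\hat v}.$$

This space contains $\ell^2$, and equals $\ell^2$ if $f$ is bounded. Write $\xi_u$ for the preimage of $u$.

**Lemma 1 (Dual form of the risk).** *Let $v$ be the image of $y-\hat y$. Then $v$ vanishes on the window, $\mathcal E(v)=V$, and $c=-Wv$ on the window. Moreover,*

$$\sqrt J=\sup\{|\mathcal E(v,u\mathbf 1_{[1,H]})|:\ u\text{ balanced},\ \mathcal E(u)\le1\}.$$

*Proof.* The first two claims are the normal equations and the isometry. If $z$ is supported in the window, then $\xi_z\perp y$, so $\mathcal E(v,z)=-\operatorname{Cov}(\hat y,\xi_z)=-\langle c,z\rangle$. Finally, $\sqrt J$ is the distance from $\hat y$ to the span of the band sums. The variable $\xi_u$ is orthogonal to that span exactly when $u$ is balanced, and $\operatorname{Cov}(\hat y,\xi_u)=\langle c,u\mathbf 1_{[1,H]}\rangle$. □

For $b>0$, let $\mathcal E_b$ be the form with weight $s/(s+b)$ in place of $W$, and let $G_b=b/(s+b)$. Minimizing at each frequency gives

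$$\mathcal E_b(u)=\min_m\ \|u-m\|^2+b^{-1}\|\nabla m\|^2,\qquad\text{attained at }m=G_bu.\tag{2}$$

For $b=0$, put $\mathcal E_0(u)=\|u\|^2$ and $m=G_0u=0$.

**Lemma 2 (Mixtures).** *(a) If $X$ is reversible and $\nu$ has finite support containing $0$, then $\mathcal E=\sum_b\mu_b\mathcal E_b$, a finite sum with $b\ge0$ and $\mu_b>0$.*

*(b) If $f$ is red and $u$ is balanced, then $\sum_kW(1/w_k)\|u\|_{I_k}^2\le C_\kappa\,\mathcal E(u)$.*

*Proof.* (a) Here $f=c_0+\sum_ic_i/(s+a_i)$ with positive constants. As a function of $s$, it decreases strictly between its poles, and its zeros $-b_i$ are simple and negative. So $1/(sf)$ vanishes at infinity and has simple poles at $0$ and the $-b_i$, all with positive residues. Expand it in partial fractions and multiply by $s$.

(b) For this step, view $W$ as a function of $s\in(0,4]$. By (1), $W(s)\le CW(s')(1+s/s')$ for all $s,s'$. Hence $W$ is comparable to $\inf_{s'}W(s')(1+s/s')$. This function is positive, concave and nondecreasing, so it is a positive mixture of the functions $\min(1,s/b)$ with $b\ge0$. Therefore $W\asymp\int s/(s+b)\,d\mu(b)$ for some measure $\mu$.

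On a band $I$ of width $w$, the sequence $u$ has mean zero, so $\|u\|_I\le\|u-m\|_I+w\|\nabla m\|_I$. By Cauchy–Schwarz and (2),

$$\sum_k\frac{\|u\|^2_{I_k}}{1+bw_k^2}\le\mathcal E_b(u).$$

Integrate against $\mu$. The factor $1/(1+bw^2)$ is $s/(s+b)$ at $s=w^{-2}$, where $\omega\asymp1/w$. □

### A.2 THE SPECTRAL CHARACTERIZATION

For a real bounded function $U$ on the circle, let $\mathsf t_n(U)$ be the operator norm of the Hankel matrix $(\hat U(i+j+n))_{i,j\ge0}$. Let $\mathsf o_\delta(U)$ be the supremum of the mean oscillation of $U$ over arcs of length at most $\delta$, and let $\|U\|_{\rm BMO}=\mathsf o_{2\pi}(U)$. We use two classical results (Peller, 2003, Chapter 1):

- *Nehari's theorem:* $\mathsf t_n(U)=\min\{\|R\|_\infty:\hat R(j)=\hat U(j)\text{ for all }j\ge n\}$.
- *Its combination with Fefferman's duality:* $\mathsf t_1(U)\asymp\|U\|_{\rm BMO}$ for real $U$.

**Lemma 3 (Hankel tails and oscillation).** *There is an absolute constant $C$ such that $\mathsf t_n(U)\le C\,\mathsf o_{1/n}(U)$ for all $n\ge1$ and, when $N$ is a power of two,*

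$$\mathsf o_{1/N}(U)\le C\sum_{n=1,2,4,\dots,N}\frac nN\,\mathsf t_n(U).$$

*Proof.* Let $\mathsf o=\mathsf o_{1/n}(U)$. Cut the circle into $32n$ equal arcs, and let $U_1$ interpolate the means of $U$ linearly between their midpoints. Adjacent means differ by $O(\mathsf o)$. So $U_1$ is $O(n\mathsf o)$-Lipschitz, and $|U-U_1|$ has mean $O(\mathsf o)$ on each arc. The first fact controls the oscillation of $U-U_1$ on arcs shorter than $1/n$, and the second controls it on longer arcs. Thus $\mathsf t_n(U-U_1)\le C\|U-U_1\|_{\rm BMO}\le C\mathsf o$. By Jackson's theorem, $U_1$ is uniformly within $C\mathsf o$ of a trigonometric polynomial of degree below $n$, so $\mathsf t_n(U_1)\le C\mathsf o$.

For the second claim, let $S_n$ be the de la Vallée Poussin operator. It keeps the coefficients with $|j|\le n$, tapers linearly to zero at $|j|=2n$, and has norm at most $3$ on $L^\infty$. Let $R$ attain $\mathsf t_n(U)$.

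The functions $U-S_nU$ and $R-S_nR$ have the same coefficients for $j\ge1$, so $\|U-S_nU\|_{\rm BMO}\le C\mathsf t_n(U)$. The positive-frequency part of $(S_{2n}-S_n)U$ is the convolution of $R$ with two modulated Fejér kernels, of weights $1$ and $1/2$. The negative-frequency part is its conjugate. Hence $\|(S_{2n}-S_n)U\|_\infty\le3\mathsf t_n(U)$, and by Bernstein's inequality this polynomial is $12n\,\mathsf t_n(U)$-Lipschitz. Also $S_1U$ is $2\mathsf t_1(U)$-Lipschitz. Now telescope from $S_1U$ to $S_NU$ and add $U-S_NU$. □

In the rest of this subsection, constants depend only on $\kappa$. For $\ell=1,2,4,\dots$, put $W_\ell=W(1/\ell)$ and define a filter $\zeta_\ell$ by

$$\hat\zeta_\ell=\ell(1-e^{i\omega})\Big(\frac1\ell\sum_{j=0}^{\ell-1}e^{ij\omega}\Big)^3,\qquad B_\ell=|\hat\zeta_\ell|^2 .$$

The filter sums to zero and is supported on $\{0,\dots,3\ell-2\}$. The polynomial $B_\ell$ is $C\ell$-Lipschitz and at most $C\min\{(\ell\omega)^2,(\ell\omega)^{-4}\}$. It is bounded below on $F_\ell=\{\pi/(4\ell)\le|\omega|\le\pi/\ell\}$. By (1), $\|WB_\ell\|_\infty\le CW_\ell$ and $\sum_\ell W_\ell B_\ell^2\le CW$. Consequently

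$$\sum_\ell W_\ell\|B_\ell u\|^2\le C\,\mathcal E(u).\tag{3}$$

*Proof of Theorem 1, upper bound on the risk.*

*(1) Separating frequencies.* Choose even $C\ell$-Lipschitz functions $\psi_\ell\ge0$, supported in $F_\ell$, that sum to $1$ for $\omega\ne0$. Put $U_\ell=W\psi_\ell/B_\ell^2$. Then $\|U_\ell\|_\infty\le CW_\ell$, and

$$\mathsf t_n(U_\ell)\le CW_\ell\,\bar\Omega_f(8\ell/n).\tag{4}$$

For $n<8\ell$ this follows from the sup norm. For $n\ge8\ell$, take an arc of length at most $1/n$ that meets $F_\ell$. On it $W\asymp W_\ell$, so the mean oscillation of $W$ is at most $CW_\ell\Omega_f(8\ell/n)$. If the arc contains $\pi$, apply this to its longer half and use evenness. The factor $\psi_\ell/B_\ell^2$ is bounded and $C\ell$-Lipschitz, so Lemma 3 gives (4).

Let $v$ be as in Lemma 1, let $u$ be balanced, and let $z=u\mathbf 1_{[1,H]}$. Then

$$\mathcal E(v,z)=\sum_\ell\langle p_\ell,B_\ell z\rangle,\qquad p_\ell=U_\ell B_\ell v .$$

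*(2) Separating depths.* Let the *depth* of a site be its distance to the complement of the window. Because $\varepsilon\le1$, grading implies that a non-singleton band containing a site of depth $x$ has width at most $2\varepsilon x$.

Let $k_*\ge1$ be the first integer with $2^{k_*}\varepsilon>1$. For each $\ell$, put $n_k=16\ell/(2^k\varepsilon)$, so that $n_k\ge16\ell$ for $k<k_*$. Split $\mathbb Z$ into layers:

- $A_0$ holds the depths at least $n_0$;
- $A_k$ holds the depths in $[n_k,n_{k-1})$, for $0<k<k_*$;
- $A_{k_*}$ holds all remaining sites.

Since $v$ vanishes on the window, $B_\ell v$ is supported at depths below $3\ell$. For $k<k_*$, this support lies in at most two half-lines, each at distance at least $n_k/2$ from $A_k$. So (4) gives

$$\|p_\ell\|_{A_k}\le CW_\ell\,\bar\Omega_f(2^k\varepsilon)\,\|B_\ell v\|.\tag{5}$$

For $k=k_*$, (5) follows from the sup norm of $U_\ell$.

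*(3) Using balance.* We claim that

$$\sum_\ell W_\ell\|B_\ell z\|_{A_k}^2\le C4^{-k}\mathcal E(u).\tag{6}$$

On $A_0$ we have $B_\ell z=B_\ell u$, so the case $k=0$ follows from (3).

For $k\ge1$, write $z=\nabla Z$ with $Z_j=\sum_{i\le j}z_i$. By balance, $Z$ vanishes off the non-singleton bands, and $\|Z\|_I\le|I|\,\|u\|_I$ on each band. The filter $B_\ell\nabla$ has operator norm at most $C/\ell$ and reach at most $3\ell$. Its output on $A_k$ therefore uses $Z$ only at depths below $2n_{k-1}$, where non-singleton bands have $|I|\le2^{7-k}\ell$. So the left side of (6) is at most

$$C\sum_I\|u\|_I^2\sum_{\ell\ge2^{k-7}|I|}W_\ell\frac{|I|^2}{\ell^2}\le C4^{-k}\sum_IW(1/|I|)\|u\|_I^2,$$

by (1). Lemma 2(b) now gives (6).

Combining (3), (5) and (6) by Cauchy–Schwarz in $\ell$,

$$|\mathcal E(v,z)|\le C\sum_k2^{-k}\bar\Omega_f(2^k\varepsilon)\sqrt{\mathcal E(v)\mathcal E(u)} .$$

Lemma 1 completes the proof, both for finite $H$ and for $H=\infty$ with $f$ bounded. □

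*Proof of Theorem 1, upper bound on the oscillation.*

*(1) An angle bound.* Let $v$ and $z$ be finitely supported, on $j\le0$ and $j\ge1$ respectively. Suppose that for all large $H$, the sequence $z$ is balanced for some $(\delta,\delta)$-graded partition. We claim that

$$|\mathcal E(v,z)|\le\gamma_f(\delta)\sqrt{\mathcal E(v)\mathcal E(z)}.\tag{7}$$

For real $t$, the variable $\xi_{v+tz}$ is orthogonal to the band sums, and $\xi_z$ is orthogonal to every task $y$. Hence

$$\operatorname{Cov}(y,\xi_v)^2\le(V+J)\,\mathcal E(v+tz)\le(1+\gamma_f(\delta)^2)\,V\,\mathcal E(v+tz).$$

As $H\to\infty$, $V$ tends to the variance of the residual $y^\circ$ of $y$ given the infinite past. These residuals are dense in the orthogonal complement of the past. That complement contains $\xi_v$, so $\operatorname{Cov}(y,\xi_v)=\operatorname{Cov}(y^\circ,\xi_v)$. Letting $y^\circ\to\xi_v$ gives $\mathcal E(v)\le(1+\gamma_f(\delta)^2)\mathcal E(v+tz)$. Minimizing over $t$ gives (7).

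*(2) A Hankel bound.* Let $n\ge8\ell$. Take finitely supported sequences $a$ on $j\ge n-3\ell$ and $a'$ on $j\le-3\ell$. Then $v=\zeta_\ell*a'$ is supported on $j\le0$, and $\mathcal E(v)\le CW_\ell\|a'\|^2$.

Split $a=\sum_ra^r$ by residue classes modulo $3\ell$, and put $z^r=\zeta_\ell*a^r$. The translates of $\zeta_\ell$ in $z^r$ lie in disjoint bands of width $3\ell$ beyond lag $n/2$. Completed by singletons, these bands form an $(8\ell/n,8\ell/n)$-graded partition for all large $H$. So (7) applies to each $z^r$. Since $W\le CW_\ell(1+\ell^2s)$, disjointness gives

$$\mathcal E(z^r)\le CW_\ell\big(\|\zeta_\ell\|^2+\ell^2\|\nabla\zeta_\ell\|^2\big)\|a^r\|^2\le CW_\ell\|a^r\|^2/\ell .$$

Using $\sum_r\|a^r\|\le\sqrt{3\ell}\,\|a\|$, we obtain

$$|\langle WB_\ell a,a'\rangle|=\Big|\sum_r\mathcal E(v,z^r)\Big|\le CW_\ell\,\gamma_f(8\ell/n)\|a\|\|a'\|.$$

Thus $\mathsf t_n(WB_\ell)\le CW_\ell\,\bar\gamma_f(8\ell/n)$ for all $n$; the sup norm covers the cases where $\bar\gamma_f=1$. By Lemma 3, $\mathsf o_{1/N}(WB_\ell)\le CW_\ell\,\gamma_f^\sharp(8\ell/N)$.

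*(3) Returning to $\log f$.* For $\varepsilon>1/\pi$ the claim follows from (1). Otherwise, let $I$ be an interval in the definition of $\Omega_f(\varepsilon)$. Choose $\ell$ with $I\subset F_\ell$, and a power of two $N$ with $\ell/(2\pi\varepsilon)<N\le\ell/(\pi\varepsilon)$. Then $|I|\le1/N$.

On $I$ we have $\log f=\log B_\ell-\log(WB_\ell)$, where $\log B_\ell$ is $C\ell$-Lipschitz and $WB_\ell\asymp W_\ell$. So the mean oscillation of $\log f$ on $I$ is at most $C\varepsilon+C\gamma_f^\sharp(64\varepsilon)$. Conclude with $g^\sharp(2t)\le2g^\sharp(t)$ and $g^\sharp(\varepsilon)\ge\varepsilon$. □

*Proof of Corollary 1.* For every $k\ge0$, monotonicity gives $g^\sharp(t)\le2g(2^kt)+2^{k+1}t+2^{-k}$. Choose $k$ large and then $t$ small; with Theorem 1 this yields (i) and (iii). For (ii), the hypothesis gives $\bar g(t)\le2(Qt)^a$, and $\sum_k2^{-k(1-a)}<\infty$. □

### A.3 THE EXPLICIT BOUND

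It suffices to prove upper bounds for the mixtures of Lemma 2(a). For finite $H$, tasks involving finitely many sites are dense, and their $J$ and $V$ depend continuously on finitely many covariances. For $H=\infty$ and summable covariance, $f$ is bounded below and is a uniform limit of the densities of such mixtures.

Let $\Pi^\perp u$ be $u$ minus its band means on the window, and zero elsewhere. Write $\|d\|_\Sigma^2=\operatorname{Var}(\sum_jd_jX_j)$. For $b>0$, define $\theta=e^{-\lambda}$ by $\sqrt b=\theta^{-1/2}-\theta^{1/2}$, and put $\tau=\tanh(\lambda/2)$ and $\rho=\theta^H$. The kernel of $G_b$ is $\tau\theta^{|i-j|}$.

For a balanced $d$ supported in the window, with partial sums $D$, let $N_b(d)=\|d\|^2+b\|D\|^2$. Writing $u=(u-m)+m$ in (2) and summing by parts gives

$$\langle d,u\rangle^2\le N_b(d)\,\mathcal E_b(u).\tag{8}$$

**Lemma 4 (One exponential).** *If $\mathcal P$ is $\varepsilon$-graded and $e_j=\theta^{j-1/2}$, then $\tau N_b(\Pi^\perp e)\le(1-\rho^2)\Phi(\varepsilon)$.*

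*Proof.* Let $E(x)=e^{-\lambda x}$, and let $\Lambda$ interpolate $E$ linearly between the boundaries $h_k$. Since $e=-\nabla E/\sqrt b$, the partial sums of $d=\Pi^\perp e$ are $D=(\Lambda-E)/\sqrt b\ge0$. They vanish at the boundaries, and between boundaries their second difference is $-\sqrt b\,E$. Summation by parts gives $\|d\|^2=\sum_j(\Lambda_j-E_j)E_j$, so

$$N_b(d)=\sum_j(\Lambda_j-E_j)\Lambda_j .$$

Singleton bands contribute zero. On any other band, $\Lambda$ is affine, so the sum equals the integral of $\Lambda$ times the linear interpolant of $\Lambda-E$ at the integers. By concavity it is at most $\int(\Lambda-E)\Lambda$.

Let that band be $(x_0,x_1]$, with width $w$, and put $t=\lambda w/2$. Direct integration gives

$$\int_{x_0}^{x_1}(\Lambda-E)\Lambda=\frac{w\lambda^2}4\Big(\int_{x_0}^{x_1}E\Big)^2\Big[\frac13+\Big(\coth t-\frac1t\Big)^2\Big].$$

Since $0\le\coth t-1/t\le t/3$ and $\tau\le\lambda/2$, the band contributes to $\tau N_b(d)$ at most

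$$\Big(\frac{\lambda^3w}{24}+\frac{\lambda^5w^3}{288}\Big)\Big(\int_{x_0}^{x_1}E\Big)^2 .$$

Apply $(\int E)^2\le\int x^{-p}\int x^pE^2$ with $p=2$ in the first term and $p=4$ in the second. Grading gives

$$w\int_{x_0}^{x_1}x^{-2}=\frac{w^2}{x_0x_1}\le\varepsilon^2,\qquad w^3\int_{x_0}^{x_1}x^{-4}=\frac{w^4(3x_0x_1+w^2)}{3x_0^3x_1^3}\le\varepsilon^4+\frac{\varepsilon^6}3 .$$

Now sum over bands. We have $\int_0^Hx^pE^2\le(1-\rho^2)\int_0^\infty x^pE^2$, together with $\lambda^3\int_0^\infty x^2E^2=1/4$ and $\lambda^5\int_0^\infty x^4E^2=3/4$. □

**Proposition 1 (Averaging the coefficients).** *Let $\mathcal P$ be $(\varepsilon,\varepsilon')$-graded and $\Psi=\Phi(\varepsilon)+\Phi(\varepsilon')$. Every $v\in\ell^2$ that vanishes on the window satisfies*

$$\|\Pi^\perp Wv\|_\Sigma^2\le\Psi\,\mathcal E(v).$$

*For $H=\infty$ and $\varepsilon$-graded $\mathcal P$, the same holds with $\Psi=\Phi(\varepsilon)$.*

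*Proof.* Fix $b>0$ and let $m=G_bv$. Since $(s+b)m=0$ on the window, $m=\alpha e+\beta e'$ on $\{0,\dots,H+1\}$, where $e'_j=e_{H+1-j}$.

Put $p_j=(m_j-m_{j+1})/\sqrt b$. Comparing multipliers shows $\mathcal E_b(v)=\langle p,G_b^{-1}p\rangle$. Also $p_0=\alpha-\rho\beta$ and $p_H=\rho\alpha-\beta$. Let $a$ have entries $a_0=\alpha$ and $a_H=-\beta$, and zeros elsewhere, and let $Q=\alpha^2+\beta^2-2\rho\alpha\beta$. Then $\langle a,p\rangle=Q$ and $\langle a,G_ba\rangle=\tau Q$. Cauchy–Schwarz gives

$$Q\le\tau\,\mathcal E_b(v).$$

Let $N=N_b(\Pi^\perp e)$ and $N'=N_b(\Pi^\perp e')$. The $N_b$-inner product of these two vectors is nonpositive. Indeed, $e$ decreases and $e'$ increases, so their covariance within each band is nonpositive, and the two sequences of partial sums have opposite signs. There are two cases:

- If $\alpha\beta\ge0$, then $N_b(\Pi^\perp m)\le\alpha^2N+\beta^2N'$, and $Q\ge(1-\rho^2)\max(\alpha^2,\beta^2)$.
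- If $\alpha\beta<0$, then $N_b(\Pi^\perp m)\le(\alpha^2+\beta^2)(N+N')$, and $Q\ge\alpha^2+\beta^2$.

In both cases, Lemma 4 and its mirror image give

$$N_b(\Pi^\perp G_bv)\le\frac{Q(N+N')}{1-\rho^2}\le\Psi\,\mathcal E_b(v).$$

For $H=\infty$, square summability gives $\beta=0$, and the argument applies with $\rho=0$ and without $N'$.

Now $d=\Pi^\perp Wv=-\sum_b\mu_b\Pi^\perp G_bv$. By (8), every $u\in\ell^2$ satisfies

$$|\langle d,u\rangle|\le\sum_b\mu_b\sqrt{\Psi\,\mathcal E_b(v)\mathcal E_b(u)}\le\sqrt{\Psi\,\mathcal E(v)\mathcal E(u)}.$$

Take $u=fd$, for which $\langle d,u\rangle=\mathcal E(u)=\|d\|_\Sigma^2$. □

*Proof of Theorem 2.* Replacing $c$ by its band means shows $J\le\|\Pi^\perp c\|_\Sigma^2$. Apply Proposition 1 to the sequence $v$ of Lemma 1. □

### A.4 THE MINIMAX RISK

Put $L=\log(H/K)$ and $\varepsilon_0=L/K$, so that $L\to\infty$ and $\varepsilon_0\to0$. Let $\mathcal G_\varepsilon$ have boundaries

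$$h_k=\min\{H,\ h_{k-1}+\max(1,\lfloor\varepsilon h_{k-1}\rfloor)\}.$$

It is $\varepsilon$-graded. For any $B>1$, each full step beyond lag $B/\varepsilon$ multiplies the boundary by at least $1+\varepsilon(1-1/B)$. So the number of bands is at most

$$2+\frac B\varepsilon+\frac{\log_+(\varepsilon H)}{\log(1+\varepsilon(1-1/B))}.\tag{9}$$

Refining a partition preserves grading. Superposing $\mathcal G_\varepsilon$ and its mirror image, with $B=2$, gives the count stated in §2. For fixed $a>0$, taking $B=\sqrt L$ shows that $\mathcal G_{a\varepsilon_0}$ has at most $(1+o(1))K/a$ bands.

*Proof of Theorem 3, upper bound.* Symmetric grading would spend half the budget on the old end. We avoid this by first moving that end away.

Let $v$ be as in Lemma 1, let $m^b=G_bv$, and let $n\ge1$. By (2), some site $j$ of the window has $\sum_b\mu_b(m^b_j)^2\le V/H$. Insert $n$ further copies of that site into $v$ and into every $m^b$, shifting older sites back. The gradient terms in (2) do not change. The resulting sequence $v'$ agrees with $v$ on the future, vanishes on $\{1,\dots,H+n\}$, and has $\mathcal E(v')\le(1+n/H)V$.

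The difference $g=v-v'$ vanishes on all sites $j\le H$, so $\mathcal E(v,g)=\operatorname{Cov}(y-\hat y,\xi_g)=0$. Therefore $\mathcal E(g)=\mathcal E(v')-V\le(n/H)V$.

Fix $A>2$, and put $n=\lceil H/A^4\rceil$ and $\varepsilon=\varepsilon_0/(1-2/A)$. Let $\mathcal P$ be the common refinement of three grids: $\mathcal G_\varepsilon$, the mirror image of $\mathcal G_{A\varepsilon_0}$, and a uniform grid of width $\lfloor\varepsilon_0n/A\rfloor$. That width tends to infinity, and the uniform grid has $O(A^5/\varepsilon_0)=o(K)$ bands. By (9), the total is at most $(1-1/A+o(1))K$. Refine further to reach exactly $K$ bands.

This partition is $(\varepsilon,A\varepsilon_0)$-graded. Extended by singletons to $\{1,\dots,H+n\}$, it is $(\varepsilon,\varepsilon_0/A)$-graded and has the same operator $\Pi^\perp$. Apply Proposition 1 to $v'$ on the longer window and to $g$ on the original one:

$$\sqrt{J/V}\le\sqrt{(1+n/H)\big(\Phi(\varepsilon)+\Phi(\varepsilon_0/A)\big)}+\sqrt{(n/H)\big(\Phi(\varepsilon)+\Phi(A\varepsilon_0)\big)} .$$

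The right side is $(1+O(1/A)+o(1))\,\varepsilon_0/\sqrt{96}$. Let $A\to\infty$. □

*Proof of Theorem 3, lower bound and uniqueness.*

*(1) The hard processes.* Fix $H$ and $\lambda$, with $\theta$ and $b$ as in Appendix A.3. Consider the reversible covariance $\mathbf 1_{t=0}+\frac b{2(1-\phi)}\phi^{|t|}$ and the task $y=(1-\theta)\sum_{j\le0}\theta^{|j|}X_j$. A prediction error $\sum_ja_jX_j$ has variance

$$\|a\|^2+\frac b{2(1-\phi)}\Big(\sum_ja_j\Big)^2-\frac b2\sum_{i,j}a_ia_j\frac{1-\phi^{|i-j|}}{1-\phi}.$$

Since $\Sigma\succeq I$, the optimal coefficients stay bounded as $\phi\uparrow1$. They converge to the unique minimizer of $\|a\|^2-\frac b2\sum a_ia_j|i-j|$ subject to $\sum a_j=0$, and $V$ converges to the minimum value.

In terms of the partial sums $T_j=\sum_{i\le j}a_i$, this objective is $\|\nabla T\|^2+b\|T\|^2$, with $T_j=\theta^{|j|}$ for $j\le0$ and $T_j=0$ for $j\ge H$. Its solution is

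$$T_j=\frac{\sinh\lambda(H-j)}{\sinh\lambda H}\quad(0\le j\le H),\qquad V=(1+\coth\lambda H)\sinh\lambda,$$

and $c_j-c_{j+1}=bT_j$ for $1\le j<H$. So consecutive coefficients in $I_k$ differ by at least $bT_{h_k}\ge\lambda^2T_{h_k}$. Because $\Sigma\succeq I$ gives $J\ge\|\Pi^\perp c\|^2$ before the limit,

$$\Gamma(\mathcal P)\ge\frac{\lambda^4}{12V}\sum_k(w_k^3-w_k)\,T_{h_k}^2.\tag{10}$$

*(2) Averaging over the rate.* Given any $K$-band partition, add boundaries at $K$, at $H_1=\lfloor H/L^2\rfloor$, and at the points $\lceil Ke^{i\sqrt{\varepsilon_0}}\rceil$, $i=1,2,\dots$, between them. This adds $o(K)$ bands and cannot increase $\Gamma$.

From now on, sums run over the $K'\le(1+o(1))K$ bands between $K$ and $H_1$. Put $t_k=\varepsilon_0^{-1}\log(h_k/h_{k-1})$. Then $\sum t_k=(1-o(1))K$, and $w_k/h_k=(1-o(1))\varepsilon_0t_k$ uniformly in $k$.

Uniformly for $\lambda\in[L/H,L/K]$, we have $V=(2+o(1))\lambda$ and $T_{h_k}\ge(1-e^{-L})e^{-\lambda h_k}$. Average (10) over this interval with the probability measure $d\lambda/(L\lambda)$. For each $k$, the product $\lambda h_k$ covers $[1/L,L]$, so $\int\lambda^2e^{-2\lambda h_k}d\lambda=(1-o(1))/(4h_k^3)$. Also $\sum w_k/h_k^3\le K^{-2}$. Hence

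$$\Gamma(\mathcal P)\ge\frac{1-o(1)}{96L}\sum\frac{w_k^3-w_k}{h_k^3}\ge(1-o(1))\frac{\varepsilon_0^2}{96}\Big(\frac1K\sum t_k^3-o(1)\Big).$$

*(3) Convexity.* For $t\ge0$ we have $t^3\ge3t-2+2(t-1)^2$. Therefore

$$\Gamma(\mathcal P)\ge(1-o(1))\frac{\varepsilon_0^2}{96}\Big(1+\frac2K\sum(t_k-1)^2\Big),$$

which proves the lower bound.

If $\Gamma(\mathcal P)\sim\varepsilon_0^2/96$, then $\sum(t_k-1)^2=o(K)$, so $\sum|t_k-1|=o(K)$. For $x\le H_1$, the number of boundaries in $(K,x]$ is then $\varepsilon_0^{-1}\log(x/K)+o(K)$. At $x=H_1$ this accounts for all but $o(K)$ boundaries, and the uniqueness statement follows. □

## B Related work and positioning

**Geometric averaging.** The risk $J$, the $x^{-3}$ condition and the questions studied here come from Anonymous (2027). Heterogeneous autoregression regresses on averages over a few growing windows (Corsi, 2009). Shankar & Howard (2013) derive geometric bins by maximizing an additive proxy for predictive information, one bin at a time, for fractional noise with a small memory parameter. They also argue that an unknown timescale favors scale-free memory. Theorem 3 gives that idea a minimax form under the exact risk. The concentration of predictor weight near the old end of a finite window is known for fractional Brownian motion (Gripenberg & Norros, 1996).

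**Other compressed memories.** Spectral filtering gives fixed features for symmetric linear systems (Hazan et al., 2017). Song (2026) determines how many recurrent modes are needed for one-step prediction of a given algebraic or fractional process. These features are not restricted to band means, and they achieve faster rates. Our results concern contiguous averages, with a multiplicative guarantee over all tasks.

**Past and future.** Helson & Sarason (1967) characterize the processes whose remote past becomes uncorrelated with the future. The condition can be expressed through vanishing mean oscillation (Sarason, 1975), and the rate through Hölder smoothness (Ibragimov & Rozanov, 1978; Peller, 2003). Theorem 1 is a counterpart in which the remote past is averaged, and oscillation is measured on the logarithmic frequency axis. It therefore admits long memory, which the classical condition excludes. Lemma 3 is a quantitative form of standard arguments from that theory. The screening effect in kriging also links spectral regularity to the role of distant observations (Stein, 2011), but it concerns discarding them.

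**Tools.** Lemma 2(a) is the rational case of the reciprocity between Stieltjes and complete Bernstein functions (Schilling et al., 2012). Proving an inequality for each elementary form and then summing follows the treatment of strengthened Cauchy–Schwarz inequalities in multilevel methods (Eijkhout & Vassilevski, 1991).
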